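# How Many Chains Does Auxiliary Task Reweighting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted auxiliary losses define a prior for a main task. ARML (Shi et al., 2020) learns the weights from a single Langevin chain on the joint training loss, without estimating the prior's partition function. We ask whether any rule of this kind can find the true prior, and how many chains it needs. For regression with more parameters than labels, the answer is exactly three. For classification, no finite number suffices: a rule that rests at the true weights and is never repelled by them has zero expected update on an open set of problems. Both lower bounds hold for strongly convex, nearly isotropic auxiliary losses, and for update rules that need not come from an objective. We also determine, up to universal constants, the smallest bias attainable with $n$ chains for a binary label with noise rate $\delta$. For small $\delta$ it decays roughly as $e^{-4n\sqrt\delta}$, and without label noise it is infinite for every $n$.

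## 1 Introduction

When a main task has few labels, related tasks can supply the missing information, provided that they are weighted well. Searching over the weights takes many training runs. Several methods therefore adjust them during one run, using the losses and gradients at the current parameters [4, 10, 17].

Shi et al. [17] gave this practice a statistical target. They read the weighted auxiliary likelihood as a surrogate prior and, following Baxter [2], aim to match it to the true prior of the main task. They identify three obstacles: the true prior is unknown, sampling is difficult, and the partition function is intractable. Their algorithm, ARML, samples only from the joint posterior and uses only gradients at the sample.

The derivation of ARML involves several approximations. This leaves a basic question: *could a better update, built from the same information, hit the target exactly?* If one chain is too few, would more help? Score matching gives constructions for continuous observations [1, 19], but we know of no lower bound for this problem.

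We answer the question for all memoryless rules that inspect the losses near $n$ posterior samples. Regression needs three chains, which makes the score matching construction optimal. For classification we rule out every $n$, and we find the optimal approximation rate for a binary label. The proofs rest on one observation: *a rule must stay still when the labels say nothing about the weights, and recognizing this situation uses up two chains.*

## 2 Learning Task Weights from the Joint Posterior

The main task has fixed inputs, labels $y$, and likelihood $\ell_y(\theta)>0$, continuous in $\theta\in\mathbb R^d$. Put $L_0=-\log\ell_y$. The auxiliary losses $L_1,\dots,L_K$ have weights $\alpha_k\ge0$ summing to $K$. With $L_\alpha=\sum_{k\geq1}\alpha_kL_k$, the surrogate prior and the joint posterior are
$$p_\alpha\propto e^{-L_\alpha},\qquad p^J\propto\ell_y\,p_\alpha .$$
We write $E[\,\cdot\mid y]$ for expectation under $p^J$. Integrals over discrete labels are sums.

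### 2.1 Reweighting Rules

An **$n$-chain rule** receives $y$, $\alpha$ and independent samples $\theta_1,\dots,\theta_n\sim p^J$, and returns an update of $\alpha$. It may use the main-task model in any way. It may evaluate the auxiliary losses anywhere within distance $r$ of a sample, where the **range** $r$ is any fixed positive number. A randomized rule is identified with its conditional mean.

Loss values, derivatives of every order and bounded look-ahead steps are all allowed. ARML is a one-chain rule whose chain is at equilibrium.

### 2.2 When Does a Rule Find the True Prior?

Two auxiliary tasks, currently weighted uniformly, suffice for our lower bounds. Write
$$\alpha(t)=(1+t,1-t),\qquad V=L_1+L_2,\qquad s=L_2-L_1,$$
so that $L_{\alpha(t)}=V-ts$. We call $(V,s)$ an **instance**. Let $m_t(y)=\int\ell_y\,p_{\alpha(t)}$ and $m=m_0$. With $\rho_y=E[s\mid y]$, we have
$$\partial_t\log m_t(y)\big|_{t=0}=\rho_y-E_m\rho .$$
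The instance is **identifiable** if $\rho$ is not constant, that is, if the labels carry positive Fisher information about $t$.

Let $F_y$ be the rule's mean update of $t$ at $t=0$, given $y$. If the main task is drawn from the true prior $p_{\alpha(t)}$, the expected update is $b(t)=\int F_y\,m_t(y)\,dy$. Hence
$$b(0)=E_mF,\qquad \Lambda:=b'(0)=\operatorname{Cov}_m(F,\rho).\tag{1}$$

The rule is **calibrated** if $b(0)=0$, so that correct weights do not drift. We call $\Lambda$ its **gain**. Nearby true weights attract a calibrated rule if $\Lambda>0$ and repel it if $\Lambda<0$. A rule is **consistent** on a class if it is calibrated at every instance and has positive gain at every identifiable instance. This is a local requirement and does not ask for global convergence.

Let $\mathcal C_\eta$ be the class of instances for which $V-|\theta|^2/2$ and $s$ are smooth, have all derivatives bounded, and have $C^2$ norm below $\eta$. In this class both auxiliary Hessians are within $\eta$ of $I/2$ in operator norm. Put $\mathcal C_\infty=\bigcup_\eta\mathcal C_\eta$.

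### 2.3 How Many Chains Are Needed

**Lower bounds.** Even the best-conditioned auxiliary tasks are an obstruction.

**Theorem 1** (informal). *Let $\eta>0$.*

*(a) For a classifier that can fit every labeling of the main inputs, no rule with finitely many chains is consistent on $\mathcal C_\eta$.*

*(b) For linear regression with more parameters than labels, no rule with one or two chains is consistent on $\mathcal C_\eta$.*

Appendix A.1 gives the formal version. Its proof places switchable perturbations of the losses far apart. After averaging and clearing denominators, the update becomes a polynomial of degree $n$ in the numbers of active switches. This polynomial must vanish on a quadric of unidentifiable instances, which leaves a factor of degree $n-2$. For $n=2$, calibration then forces zero gain. For finitely many labels, calibration requires that factor to cancel a pole of order $n-1$, so it must be zero.

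**Regression.** Suppose $y\sim N(g(\theta),\sigma^2I_N)$, where $g$ may be nonlinear. Consider the three-chain update
$$R_k=\big(L_k(\theta_1)-L_k(\theta_3)\big)\Big(\langle y-g(\theta_1),\,y-g(\theta_2)\rangle+|g(\theta_1)-g(\theta_2)|^2\Big).\tag{2}$$

**Theorem 2** (informal). *Rule (2) is consistent. For any true prior, its expected update is a gradient step on the prediction risk at the main inputs.*

This is a compact form of known score matching identities [1, 18, 19]. We prove it in Appendix A.2 to show that Theorem 1(b) is sharp.

**Classification.** Since exact consistency is impossible, we ask how close a rule can come. Take one logistic label, flipped with probability $\delta$:
$$\ell_1(\theta)=\delta+\frac{1-2\delta}{1+e^{-\theta^{(1)}}},\qquad \ell_0=1-\ell_1,\tag{3}$$
where $\theta^{(1)}$ is the first coordinate. If $F_0F_1<0$, the rule is at rest for exactly one frequency of the label $1$. Its **bias** is the gap in log-odds between that frequency and the predicted frequency $m(1)$:
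$$\left|\log\frac{-m(1)F_1}{m(0)F_0}\right|.\tag{4}$$
We set the bias to $\infty$ if $F_0F_1\ge0$ or $\Lambda\le0$. Let $\epsilon_n(\delta)$ be the infimum, over $n$-chain rules, of the worst bias over identifiable instances in $\mathcal C_\infty$.

**Theorem 3.** *For every $n$, $\epsilon_n(0)=\infty$. For $0<\delta\le1/4$ and $n\ge C/\sqrt\delta$,*
$$\epsilon_n(\delta)\asymp\big(n\sqrt\delta\,\big)^{1/2}\left(\frac{\sqrt{1-\delta}-\sqrt\delta}{\sqrt{1-\delta}+\sqrt\delta}\right)^{2n},$$
*where $C$ and the implied constants are universal.*

Thus, as $\delta,\epsilon\to0$, reaching bias $\epsilon$ takes $(1+o(1))\log(1/\epsilon)/(4\sqrt\delta)$ chains. The proof is in Appendix A.3.

### 2.4 Algorithm

For regression, Theorem 2 suggests the following replacement for the weight-learning stage of ARML.

> **Algorithm 1: Three-chain reweighting.** Repeat:
> 1. Advance $\theta_1,\theta_2,\theta_3$ by independent Langevin dynamics on $L_0+L_\alpha$.
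> 2. Compute $R=(R_1,\dots,R_K)$ from (2).
> 3. Project $\alpha+\beta R$ onto the simplex, where $\beta$ is the step size.

The weight update needs no per-task gradients and no held-out labels. Our guarantee concerns its expectation under exact sampling.

## 3 Consequences for Existing Rules

### 3.1 ARML Drifts Away from the True Prior

ARML updates $\alpha_k$ by $2\nabla L_k\cdot(\nabla L_0-\nabla L_\alpha)$. Take a linear or logistic main task and an instance in $\mathcal C_\infty$, and suppose the current surrogate prior is the true prior. Then $(\theta,y)$ has density $p_\alpha(\theta)\ell_y(\theta)$, so $E[\nabla L_0\mid\theta]=0$. Integration by parts gives the expected update
$$-2E_{p_\alpha}[\nabla L_k\cdot\nabla L_\alpha]=-2E_{p_\alpha}\Delta L_k .$$
ARML therefore leaves the correct weights in favor of the task with smaller mean curvature.

The drift can persist all the way to a vertex. Let $y\sim N(\theta,1)$ and $L_k=a_k\theta^2/2$ with $1/2<a_1<a_2$, and put $a=\alpha_1a_1+\alpha_2a_2>1$. Integration by parts under $p^J$ shows that the mean update of $\alpha_k$ is $2a_k(1-2aE[\theta^2\mid y])$. Since $E[\theta^2\mid y]\ge1/(1+a)$, the mean dynamics move all weight to task 1, whatever the label.

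### 3.2 Gradient Alignment Is Calibrated but Can Be Repelled

The one-step OL-AUX update [10] is $\nabla L_k\cdot\nabla L_0$. With posterior samples it is calibrated, again because $E[\nabla L_0\mid\theta]=0$. Its projected update of $t$ is $-\frac12\nabla s\cdot\nabla L_0$.

For a logistic label, the choice $s=\varepsilon\ell_1$ gives $F_1>0$ for every $\varepsilon>0$. By the formal version of Theorem 1, every class $\mathcal C_\eta$ therefore contains an instance where the true weights strictly repel this rule.

## 4 Related Work

**Adaptive task reweighting.** Gradient cosines [4], inner products [10] and distances [17] have all been used to compare tasks. Our lower bounds apply to every such statistic evaluated at posterior samples.

**Learning unnormalized priors.** Score matching [9] avoids partition functions, and Parry et al. [14] characterize proper local scores when the modeled variable is observed. Here $\theta$ is latent. The closest work is that of Vértes and Sahani [19] and Bao et al. [1], who express the marginal score and its gradient through posterior moments. Their formulas use one sample for a mean and two for a covariance, which already yields three-sample estimators. Related uses of the Hyvärinen score and Stein's risk estimate appear in [7, 16]. These are constructions for continuous observations. We show that no rule uses fewer samples, and that there is no exact analogue for class labels.

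**Sample counts and polynomial degree.** A statistic of $n$ samples has an expectation of degree $n$ in the sampling distribution. This idea goes back to Halmos [8] and underlies lower bounds for elicitation [3] and for proper losses on generative models [6]. In those works the model's samples do not depend on the observed outcome, and finitely many can suffice for discrete data. Conditioning on the labels creates the poles that drive our proof. We borrow symmetrization from Minsky and Papert [11]. Theorem 3 also uses Chebyshev polynomials and Bernstein's inequality [5].

## 5 Conclusion

Consistent reweighting from the joint posterior takes three chains for regression and is impossible for classification. An exact method for classification must use a resource outside our model. It can sample the prior [13], or evaluate the losses at unrestricted points for importance sampling [15]. It can also keep state between updates, for example a running estimate of $E_{p_\alpha}s$ with harmonic-mean weights [12]. Our results concern expected updates, and the best trade-off between bias and variance remains open.

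## Broader Impact

This work is theoretical. It advises caution in reading learned weights as measurements of task relatedness, since a rule can favor a task for its curvature alone. It does not dispute the reported empirical gains of existing methods.

## A Formal Statements and Proofs

We impose two regularity conditions on rules. At each instance, the update is measurable and integrable under the joint law of $y\sim m$ and the samples. For each $h\in C_c^\infty$, the mean update $F$ at $(V,s+\varepsilon h)$ is continuous in $\varepsilon$ as an element of $L^1(m)$. Note that $m$ does not depend on $s$.

We use the notation
$$\gamma=e^{-|\theta|^2/2},\qquad p=e^{-V},\qquad f=sp,\qquad M_y=\int\ell_y\,p,\qquad U_y=\int\ell_y\,f .$$
The pair $(p,f)$ determines $(V,s)$ pointwise. Also $m(y)\propto M_y$ and $\rho_y=U_y/M_y$.

### A.1 Full Version and Proof of Theorem 1

**Assumption 1.** The set $Y$ of labelings is finite, $|Y|\ge2$, and the functions $\ell_y$ are linearly independent outside every ball.

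This holds for an analytic classifier that can give each labeling probability above $1/2$. Indeed, the corresponding matrix of likelihoods is strictly diagonally dominant, and analyticity extends independence to every open set. Softmax regression on linearly independent inputs is an example.

**Assumption 2.** After a rotation, $\ell_y(\theta)$ does not depend on the last coordinate of $\theta$. The model is also complete: if $\int G(y)\ell_y(\theta)\,dy$ converges absolutely and vanishes for almost every $\theta$, then $G=0$ almost everywhere.

This holds for $y\sim N(X\theta,\sigma^2I_N)$ with $\operatorname{rank}X=N<d$, by uniqueness of the Laplace transform. Assumption 1 also implies completeness.

**Theorem 1** (formal version). *Fix the main task, $n$, $r$ and $\eta>0$. There is $\eta'\in(0,\eta)$ with the following property. Suppose an $n$-chain rule of range $r$ is calibrated and has $\Lambda\ge0$ throughout $\mathcal C_\eta$. Then, at every instance in $\mathcal C_{\eta'}$:*

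*(a) under Assumption 1, $F_y=0$ for all $y$;*

*(b) under Assumption 2 with $n\le2$, $\Lambda=0$.*

A consistent rule satisfies the hypothesis, because $\Lambda=0$ at unidentifiable instances by (1). Unless $y$ is independent of $\theta$, some $h\in C_c^\infty$ has nonconstant $E[h\mid y]$, so $\mathcal C_{\eta'}$ contains identifiable instances. The informal version follows.

We need three lemmas.

**Lemma 1.** *Under the hypotheses of Theorem 1, $F=0$ almost everywhere at each unidentifiable instance in $\mathcal C_\eta$.*

*Proof.* Let $\rho$ be constant and $h\in C_c^\infty$. For small $\varepsilon$ of either sign, $(V,s+\varepsilon h)$ lies in $\mathcal C_\eta$. Denote its mean update by $F^\varepsilon$. By calibration, its gain is
$$\varepsilon\,E_m\big[F^\varepsilon_y\,E[h\mid y]\big]\ge0 .$$
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from both sides. By Fubini's theorem,
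$$\int h(\theta)p(\theta)\int F_y\,\ell_y(\theta)\,dy\,d\theta=0 .$$
Since $h$ is arbitrary, completeness gives $F=0$. ∎

By **cells** we mean closed sets $\Omega_1,\Omega_2,\dots$ at mutual distances greater than $2r$.

**Lemma 2.** *Consider instances indexed by finitely many bits $\xi_l$. Suppose $(p,f)$ depends only on $\xi_l$ in the cell $\Omega_l$, and is fixed outside the cells. Divide the bits into groups. For almost every $y$, the average of $M_y^nF_y$ over instances with given numbers of ones in the groups is a polynomial of total degree at most $n$ in those numbers.*

*Proof.* If $R$ is the update, then
$$M_y^nF_y=\int R\,\prod_{i=1}^n\ell_y(\theta_i)p(\theta_i)\,d\theta_1\cdots d\theta_n .$$
A ball of radius $r$ meets at most one cell. For fixed samples, the integrand therefore depends on at most $n$ bits, so it is a multilinear polynomial of degree at most $n$ in $\xi$. Integration preserves this property.

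In a group of $J$ bits with $k$ ones, a product of $a$ distinct bits has average $\binom ka/\binom Ja$. This has degree $a$ in $k$, and different groups are averaged independently. ∎

**Lemma 3.** *Under either assumption, there are any prescribed finite number of cells $\Omega_l$, linear maps $\Pi_l$ and a constant $C$ with the following property. Suppose $\varphi/\gamma$ is smooth and bounded together with all its derivatives. Then so is $\Pi_l\varphi/\gamma$, the function $\Pi_l\varphi$ is supported in $\Omega_l$, and*
$$\int\ell_y\,\Pi_l\varphi=\int\ell_y\,\varphi,\qquad \|\Pi_l\varphi/\gamma\|_{C^2}\le C\|\varphi/\gamma\|_{C^2}.$$

*Proof.* Under Assumption 1, the map $h\mapsto(\int\ell_yh)_y$ sends the test functions supported outside any ball onto $\mathbb R^Y$. Choose the cells successively. In each, take test functions $\beta_{l,y}$ with $\int\ell_{y'}\beta_{l,y}=\mathbf 1_{y=y'}$, supported far from the earlier cells. Set $\Pi_l\varphi=\sum_y(\int\ell_y\varphi)\,\beta_{l,y}$.

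Under Assumption 2, write $\theta=(u,z)$, where $\ell_y$ ignores $z\in\mathbb R$. Take test functions $\beta_l(z)$ of integral one with well-separated supports. Set $\Pi_l\varphi(u,z)=\beta_l(z)\int\varphi(u,z')\,dz'$. The cells are slabs.

In both cases the stated properties follow directly from the formulas. ∎

*Proof of Theorem 1.* A one-chain rule is also a two-chain rule, so assume $n\ge2$. Take $J\ge n^2+1$, and in case (a) also $J\ge n|Y|$. Apply Lemma 3 with three groups of $J$ cells.

**Step 1: a family of nearby instances.** Fix an instance $(p,f)$ in $\mathcal C_{\eta'}$ and a number $\tau>0$. Switching on cell $l$ has the following effect:

- in the first group, add $\tau\Pi_lf$ to $p$;
- in the second group, subtract $\tau^{-1}\Pi_lp$ from $f$;
- in the third group, subtract $\Pi_lf$ from $f$.

The maps $\Pi_l$ are always applied to the original $p$ and $f$. For $\eta'\le1$, every resulting pair $(\tilde p,\tilde f)$ satisfies
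$$\|\tilde p/\gamma-1\|_{C^2}\le C'(1+\tau)\eta',\qquad \|\tilde f/\gamma\|_{C^2}\le C'(\eta'+\tau^{-1}).$$
Choose $\tau_0$ large, and then $\eta'<1/(2\tau_0)$ small. For all $\tau\in[\tau_0,2\tau_0]$, these pairs define instances in $\mathcal C_\eta$. The choices do not depend on the rule.

From now on $M,U,\rho,F$ refer to the original instance. With $i,j,k$ active cells in the three groups,
$$\tilde M=M+i\tau U,\qquad \tilde U=(1-k)U-j\tau^{-1}M .$$
Let $Q_y(i,j,k)$ be the polynomial of Lemma 2. In particular, $Q_y(0,0,0)=M_y^nF_y$.

**Step 2: a quadratic factor.** If $k=1+ij$, then $\tilde U=-j\tau^{-1}\tilde M$, so the instance is unidentifiable. Lemma 1 gives $Q_y(i,j,1+ij)=0$ for all integers $0\le i,j\le n$. This polynomial has degree at most $n$ in each of $i$ and $j$, so it vanishes identically. Dividing in the variable $k$ gives
$$Q_y=(1+ij-k)\,W_y,\qquad \deg W_y\le n-2 .$$
Now average the calibration identity over instances with counts $(i,0,0)$:
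$$\int\frac{W_y(i,0,0)}{M_y^{n-1}(1+i\tau\rho_y)^{n-1}}\,dy=0,\qquad i=0,\dots,J.\tag{5}$$

**Step 3: two chains.** If $n=2$, then $W_y$ is the constant $M_y^2F_y$. Taking $i=1$ in (5) gives
$$E_m\frac{F}{1+\tau\rho}=0\qquad\text{for all }\tau\in[\tau_0,2\tau_0].$$
Since $|\rho|\le\eta'$ and $F\in L^1(m)$, the left side is analytic in the disc $|\tau|<1/\eta'$. This disc contains the interval, so the function vanishes identically. Its derivative at zero is $-E_m[F\rho]=-\Lambda$. This proves (b).

**Step 4: finitely many labels.** Suppose first that the $\rho_y$ are distinct and nonzero. Clearing denominators in (5) gives a polynomial in $i$ of degree less than $n|Y|$ with $J+1$ roots. Hence (5) is an identity of rational functions of $i$.

The term for $y$ has a numerator of degree at most $n-2$, and its denominator vanishes to order $n-1$ at $i=-1/(\tau\rho_y)$. Unless the numerator is zero, this term has a pole that no other term can cancel. Thus $W_y(i,0,0)\equiv0$, and $F_y=0$.

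For general $\rho$, choose $h\in C_c^\infty$ such that the numbers $E[h\mid y]$ are distinct and nonzero. The preceding argument applies to $(V,s+\varepsilon h)$ for all sufficiently small $\varepsilon\ne0$. Letting $\varepsilon\to0$ proves (a). ∎

### A.2 Full Version and Proof of Theorem 2

Write $\hat g_\alpha(y)=E[g\mid y]$. For a true prior $p^*$, let
$$\mathcal R(\alpha)=E\,|\hat g_\alpha(y)-g(\theta^*)|^2,\qquad \theta^*\sim p^*,\quad y\sim N(g(\theta^*),\sigma^2I_N).$$

**Theorem 2** (formal version). *Suppose that $g$ and the $L_k$ grow at most polynomially, that $L_k\ge c|\theta|-C$ for some $c>0$, and that $p^*$ has finite moments of all orders. At interior weights, rule (2) has expectation $-\frac12\nabla\mathcal R(\alpha)$. It is consistent on $\mathcal C_\infty$, with gain $\Lambda=\frac12\sigma^4E_m|\nabla_y\rho|^2$.*

*Proof.* Locally uniformly in $\alpha$, the prior has an exponential moment and the marginal density of $y$ is at least $e^{-C'(1+|y|^2)}$. Hence $\log E[e^{c'|\theta|}\mid y]\le C''(1+|y|^2)$, and all posterior moments grow at most polynomially in $y$. This justifies the differentiations and integrations below.

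The Jacobian of $\hat g_\alpha$ is $\sigma^{-2}\operatorname{Cov}(g\mid y)$. Gaussian integration by parts [18] gives
$$\mathcal R(\alpha)+N\sigma^2=E\big[\,|y-\hat g_\alpha|^2+2\operatorname{tr}\operatorname{Cov}(g\mid y)\big].$$
The expression in brackets equals $E[H\mid y]$, where $H(\theta_1,\theta_2)$ is the second factor in (2). Since $H$ is symmetric,
$$\partial_{\alpha_k}E[H\mid y]=-2\operatorname{Cov}\big(L_k(\theta_1),H\mid y\big)=-2E[R_k\mid y].$$
This proves the first claim.

If $p^*=p_{\alpha(t)}$, the conditional mean of $g(\theta^*)$ given $y$ is $\hat g_{\alpha(t)}$. The update of $t$ is $(R_1-R_2)/2$, so
$$b(t)=\tfrac12E_{m_t}\big\langle\hat g_{\alpha(t)}-\hat g_{\alpha(0)},\,\dot g\big\rangle,\qquad \dot g:=\partial_t\hat g_{\alpha(t)}\big|_{t=0}=\operatorname{Cov}(g,s\mid y)=\sigma^2\nabla_y\rho .$$
Thus $b(0)=0$ and $b'(0)=\frac12E_m|\dot g|^2$, which is positive unless $\rho$ is constant. ∎

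### A.3 Proof of Theorem 3

Assume $n\ge2$, and put $B=(1-\delta)/\delta$, with $B=\infty$ when $\delta=0$. Call a nonzero polynomial $P$ of degree at most $n-2$ **$\epsilon$-balanced** if
$$P(\zeta)\ge0,\qquad e^{-\epsilon}P(1/\zeta)\le\zeta P(\zeta)\le e^{\epsilon}P(1/\zeta)\qquad(1/B<\zeta<B).\tag{6}$$

**Lemma 4.** *If some $n$-chain rule has worst bias at most $\epsilon<\infty$, then an $\epsilon$-balanced polynomial exists. Conversely, for $\delta>0$, an $\epsilon$-balanced polynomial that is positive on $(1/B,B)$ yields such a rule.*

*Proof.* Put $\Delta=\rho_1-\rho_0$ and $\zeta=M_0/M_1$. Note that $\Lambda=m(0)m(1)(F_1-F_0)\Delta$.

We begin with the converse. Write $P(\zeta)=\sum_jc_j\zeta^j$ and $\lambda=\ell_{1-y}/\ell_y$, and use the update
$$R=\big(s(\theta_1)-s(\theta_2)\big)\sum_{j=0}^{n-2}c_j\prod_{i=2}^{j+2}\lambda(\theta_i).$$
Since $E[\lambda\mid y]=M_{1-y}/M_y$ and $E[s\lambda\mid y]=U_{1-y}/M_y$, we obtain
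$$M_1F_1=\Delta M_0P(\zeta),\qquad -M_0F_0=\Delta M_1P(1/\zeta).$$
The gain is positive when $\Delta\neq0$, and (6) bounds the bias.

Now take any rule with worst bias at most $\epsilon$. Then $F_1\Delta>0>F_0\Delta$ whenever $\Delta\ne0$. If $\Delta=0$, perturbing $s$ can give $\Delta$ either sign, so continuity forces $F=0$.

Fix $\delta'\in(\delta,1/2)$ and $J>n$. Let $\mathbf u=(1-\delta',\delta')$ and $\mathbf u'=(\delta',1-\delta')$, and write $[h]=(\int\ell_0h,\int\ell_1h)$. Outside every ball, $\ell_1$ takes values arbitrarily close to both $\delta$ and $1-\delta$. We can therefore choose $J$ compact cells, each supporting two nonnegative test functions whose vectors $[\,\cdot\,]$ span a cone with $\mathbf u$ and $\mathbf u'$ in its interior. For large $\kappa$, each cell then supports nonnegative test functions $\beta,\beta',\beta''$ with
$$[\beta]=\kappa\mathbf u-[\gamma]/J,\qquad[\beta']=\kappa\mathbf u'-[\gamma]/J,\qquad[\beta'']=\kappa\mathbf u'.$$

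Start from $(p,f)=(\gamma,0)$. An inactive cell adds $(\beta,0)$, and an active cell adds $(\beta',\beta'')$. All these instances lie in $\mathcal C_\infty$. With $k$ active cells,
$$M=\kappa\big((J-k)\mathbf u+k\mathbf u'\big),\qquad U=\kappa k\,\mathbf u'.$$
Thus $\Delta=0$ for $k\in\{0,J\}$, and $\Delta>0$ otherwise.

By Lemma 2, the average of $M_y^nF_y$ is $k(J-k)$ times a polynomial in $k$ of degree at most $n-2$. As $M_0$ and $M_1$ form a basis of the affine functions of $k$, that polynomial is a homogeneous form of degree $n-2$ in $(M_0,M_1)$. The averages of $M_1F_1$ and $-M_0F_0$ are therefore
$$k(J-k)\frac{P_1(\zeta)}{M_1}\qquad\text{and}\qquad k(J-k)\frac{P_0(1/\zeta)}{M_0},$$
with $\deg P_y\le n-2$. For $0<k<J$ both are positive. The bias bound is a pair of linear inequalities in $(F_0,F_1)$, so it survives averaging and gives
$$e^{-\epsilon}\le\frac{\zeta P_1(\zeta)}{P_0(1/\zeta)}\le e^\epsilon .$$

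Replacing $k$ by $J-k$ replaces $\zeta$ by $1/\zeta$, so the same bound holds with $P_0$ and $P_1$ exchanged. Hence $P=P_0+P_1$ satisfies (6) on this grid of values of $\zeta$. Scale its coefficient vector to unit length, and let $J\to\infty$ and $\delta'\downarrow\delta$. The grids become dense in $(1/B,B)$, so any subsequential limit is $\epsilon$-balanced. ∎

If $\delta=0$, let $\zeta\to0$ in (6). Then $\zeta P(\zeta)\to0$, while $P(1/\zeta)$ stays bounded away from zero. No balanced polynomial exists, so $\epsilon_n(0)=\infty$.

For the rest of the proof, $0<\delta\le1/4$, and $c,C$ denote positive universal constants.

**Step 1: a change of variables.** Put $x=(\zeta^{-1/2}-\zeta^{1/2})/2$ and
$$T(x)=\zeta^{-1/2}P(1/\zeta)-\zeta^{1/2}P(\zeta).$$
If $\zeta=e^{-2t}$, then $x=\sinh t$, and $P=\zeta^j$ gives $T=2\sinh((2j+1)t)$. So $P\mapsto T$ is a bijection onto the odd polynomials of degree at most $D=2n-3$. Moreover,
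$$\zeta^{-1}P(1/\zeta)-P(\zeta)=\zeta^{-1/2}\,T(x).\tag{7}$$
The interval $\zeta\in[1/B,1]$ corresponds to $x\in[0,S]$, where
$$S=\frac{1-2\delta}{2\sqrt{\delta(1-\delta)}}\ge\frac1{\sqrt3}.$$

Write $v=\sin\phi$ and $\tilde T(v)=T(\mathrm iv)/\mathrm i$. Checking on monomials shows that the real part of $(1-\zeta)P(\zeta)$ at $\zeta=e^{2\mathrm i\phi}$ is $v\tilde T(v)$. Poisson's formula for the disc, extended by continuity to $\zeta=1$, gives
$$P(\zeta)=\frac2\pi\int_0^{\pi/2}\frac{(1+\zeta)v^2}{(1-\zeta)^2+4\zeta v^2}\cdot\frac{\tilde T(v)}{v}\,d\phi,\qquad0\le\zeta\le1.\tag{8}$$
The first fraction in the integrand lies in $[v^2/2,1]$, because its denominator lies between $v^2(1+\zeta)^2$ and $(1+\zeta)^2$.

Let $\omega(v)=\operatorname{arsinh}(v/S)$ and $\mu=D\omega(1)$. On $[0,1]$,
$$\frac1{2S}\le\omega'\le\frac1S,\qquad\text{and hence}\qquad\frac\mu2\le D\omega'\le2\mu.\tag{9}$$
In particular $\mu\asymp n\sqrt\delta$. Direct calculation gives
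$$e^{-\omega(1)}=\frac{\sqrt{1-\delta}-\sqrt\delta}{\sqrt{1-\delta}+\sqrt\delta}\ge\frac14 .$$
It therefore suffices to prove $\epsilon_n\asymp\sqrt\mu\,e^{-\mu}$ for $\mu\ge C$.

**Step 2: the lower bound.** Let $P$ be $\epsilon$-balanced, scaled so that its maximum on $[1/B,1]$ is one. By (6) and (7), $|T|\le e^\epsilon-1$ on $[-S,S]$.

The function $w\mapsto T(S\sin w)$ is an odd trigonometric polynomial of degree at most $D$. Bernstein's inequality bounds its $l$-th derivative by $D^l(e^\epsilon-1)$. Summing its Taylor series at $w=\mathrm i\omega(v)$ gives
$$|\tilde T(v)|\le(e^\epsilon-1)\sinh(D\omega(v)).$$
By (9), the ratio $\sinh(D\omega(v))/v$ is at most $2\mu e^{3\mu/4}$ for $v\le1/2$, and at most $e^{\mu-\mu(1-v)/2}$ for $v\ge1/2$. Since $1-v\asymp(\pi/2-\phi)^2$, formula (8) yields
$$1\le C(e^\epsilon-1)\,e^\mu/\sqrt\mu .$$
Thus $\epsilon\ge c\sqrt\mu\,e^{-\mu}$.

**Step 3: the upper bound.** Let $D_2$ be the least odd integer that is at least $S$, so that $S\le D_2\le5S$. Put $D_1=D+1-D_2$. This is odd, and it is positive for $\mu\ge5$ because $D\ge\mu S$. Define
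$$T(x)=\frac{\sin(D_1w)\,\sin(D_2w)}{x},\qquad x=S\sin w .$$
This is an odd polynomial of degree $D$. Let $P$ be the corresponding polynomial.

On $[0,S]$ we have $|T(x)|\le\min(5,1/x)$ and $\zeta^{-1/2}\le1+2x$. The right side of (7) is therefore at most $7$ in absolute value. On the imaginary axis, (9) gives
$$\tilde T(v)=\frac{\sinh(D_1\omega(v))\,\sinh(D_2\omega(v))}{v}\ge\tfrac12\sinh(D_1\omega(v))\ge0 .$$
When $1-v\le1/\mu$,
$$D_1\omega(v)\ge D\omega(v)-D_2\omega(1)\ge\mu-7 .$$
These $v$ correspond to an interval of $\phi$ of length at least $c/\sqrt\mu$. By (8), $P\ge ce^\mu/\sqrt\mu$ on $[0,1]$. Dividing (7) by $P(\zeta)$ gives
$$\left|\frac{P(1/\zeta)}{\zeta P(\zeta)}-1\right|\le C\sqrt\mu\,e^{-\mu}\qquad(1/B\le\zeta\le1).$$
For large $\mu$ the right side is below $1/2$, so $P$ is also positive on $[1,B]$. The ratio is inverted under $\zeta\mapsto1/\zeta$. Hence $P$ is positive and $\epsilon$-balanced with $\epsilon\le2C\sqrt\mu\,e^{-\mu}$, and Lemma 4 supplies the required rule. ∎
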